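\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\SAFE}{\mathsf{SAFE}}
\newcommand{\REACH}{\mathsf{REACH}}
\newcommand{\sy}{\mathrm{s}}
\newcommand{\ssy}{\mathrm{ss}}
\newcommand{\asy}{\mathrm{as}}
\newcommand{\Post}{\mathbf{Post}^*}
\newcommand{\conf}{\mathbf{p}}
\newcommand{\Ring}{\mathtt{Ring}}
\newcommand{\Bad}{\mathtt{Bad}}
\newcommand{\Goal}{\mathtt{Goal}}
\newcommand{\Coll}{\mathtt{Coll}}
\newcommand{\Gather}{\mathtt{Gather}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\out}{\mathrm{out}}
\newcommand{\dE}{\mathsf{E}}
\newcommand{\dW}{\mathsf{W}}
\newcommand{\dN}{\mathsf{N}}
\newcommand{\dS}{\mathsf{S}}

\begin{document}
\title{Parameterized Verification of Oblivious Robots on a Ring:\\
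Undecidable for Three Robots, Decidable for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider anonymous oblivious robots on a ring of arbitrary size, running a protocol given by a quantifier-free Presburger formula (linear inequalities and congruences). Sangnier, Sznajder, Potop-Butucaru and Tixeuil proved four verification problems undecidable in this model: asynchronous safety, and reachability in the synchronous, semi-synchronous and asynchronous semantics. Their reductions use 42 robots or more. We determine where undecidability begins. Each of the four problems is undecidable for every fixed number $k\geq 3$ of robots, and decidable for $k\leq 2$. Undecidability already holds when the bad configurations are the collisions and when the goal is gathering. For two robots, the whole reachability relation, with the ring size as a variable, is effectively definable in Presburger arithmetic in all three semantics.
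\end{abstract}

\section{Introduction}

This paper is about small teams of robots that move on a ring-shaped graph, in the style of Suzuki and Yamashita~\cite{SY}. The robots have no names, no persistent memory and no common orientation. Each of them repeatedly observes the positions of the others, decides whether to step to a neighbouring position, and carries out its decision. Typical requirements are that two robots never collide, or that all of them can gather on one position.

What a protocol does depends on the scheduler. In the synchronous model (FSYNC) all robots act in every round. In the semi-synchronous model (SSYNC) only some of them do. In the asynchronous model (ASYNC) a robot may wait arbitrarily long between deciding on a move and making it. Protocols are usually designed for rings of unbounded size, so one would like to verify them for all sizes at once. Many of them involve only three or four robots. We ask for which numbers of robots this verification can be automated.

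\subsection{Related work}

For a fixed ring, verification is a finite-state model-checking problem~\cite{Berard}. For parameterized graphs, Aminof \emph{et al.}~\cite{AMRZ} proved undecidability for robots that have memory. The model and the problems studied here are due to Sangnier \emph{et al.}~\cite{SSPT}. They showed that safety is decidable in FSYNC and SSYNC, that it is undecidable in ASYNC, and that reachability is undecidable in all three models. The reductions in the arXiv version use 42 robots for safety and 50 for reachability, and the authors remark that fewer should suffice. We know of no later work that lowers these numbers. We reuse one of their ideas: a robot that postpones its move can certify that a run has passed through an initial configuration.

Flocchini \emph{et al.}~\cite{FSVY} treat the configurations of a few robots as points of a grid, as we do. They show that three synchronous robots compute any finite function on a large enough ring. Their algorithm is chosen for one ring, whereas we need one formula for all rings. In the Euclidean plane, three oblivious robots can simulate a Turing machine~\cite{DFSV}, but a move there is not restricted to a unit step.

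Our proofs also draw on work outside robotics. The synchronous case rests on the undecidability of the existence of a periodic configuration in a counter machine, due to Blondel, Cassaigne and Nichitiu~\cite{BCN}. The semi-synchronous case uses two multiplicatively independent bases to relate distant digits of a number, an idea that goes back to Villemaire~\cite{Vil} (see also~\cite{HS}). The two-robot case is related to Presburger encodings of one-counter automata with parameterized tests~\cite{LMOPW}.

\subsection{Contributions}

We complete the classification of the problems of~\cite{SSPT} by the number $k$ of robots.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $k\leq 2$ & every fixed $k\geq 3$\\
\hline
safety, FSYNC and SSYNC & decidable~\cite{SSPT} & decidable~\cite{SSPT}\\
safety, ASYNC & decidable (Cor.~\ref{cor:two}) & undecidable (Thm.~\ref{th:safe})\\
reachability, all three models & decidable (Cor.~\ref{cor:two}) & undecidable (Thm.~\ref{th:reach})\\
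\hline
\end{tabular}
\end{center}

Three robots have two degrees of freedom up to rotation, so no robot is left to store the control state of a two-counter machine. We therefore draw the configuration graph of the machine in the plane, and the main difficulty is to let its edges cross. In FSYNC we use simultaneous moves, and in ASYNC postponed moves. In SSYNC no move is postponed and a simultaneous move may be executed only in part, so our crossing leaks from one edge into the other. We overcome this with a different reduction, which tolerates the leaks: the size of the ring encodes a computation, and the robots search it for an error.

For two robots, the difficulty is that the objectives may refer to absolute positions. We must then compute how far the pair can drift around the ring, modulo a ring size that is itself a variable.

The proofs of two lemmas that do not involve robots are in the appendices.

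\section{Model of Robots on a Ring}

\subsection{Formal model}

We recall the definitions of~\cite{SSPT}. We write $[a,b]$ for an interval of integers. A \emph{QFP formula} is a Boolean combination of linear inequalities with integer coefficients and of linear congruences modulo constants. A relation is \emph{definable} if it has a first-order definition in Presburger arithmetic. This theory is decidable, and every definition can be effectively turned into a QFP formula. All the definability claims below are effective.

A \emph{$(k,n)$-configuration}, where $n\geq k$, is a vector $\conf\in[0,n-1]^k$ of positions. Let $\delta_1\leq\dots\leq\delta_{k-1}$ be the clockwise distances, taken in $[1,n]$, from a robot to the other robots. The \emph{view} of this robot is $V=\langle\delta_1,\delta_2-\delta_1,\dots,n-\delta_{k-1}\rangle$. Anticlockwise distances give the reversed view $\overleftarrow V$.

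\begin{definition}
A \emph{protocol} is a QFP formula $\phi(x_1,\dots,x_k)$ that is never satisfied by both $V$ and $\overleftarrow V$ when these two views differ.
\end{definition}

A robot with view $V$ may move by $+1$ if $V\models\phi$, and by $-1$ if $\overleftarrow V\models\phi$. Its move is $0$ if neither holds.

We shall describe protocols by rules that assign one move to each robot. If a rule is definable from $(n,\conf)$ and commutes with rotations, reflections and renamings of the robots, then it is the rule of a protocol. Indeed, let $\phi(V)$ say that the observer moves by $+1$ in the configuration described by $V$.

\subsection{The three semantics}

In a step of mode $\sy$, every robot makes a move allowed by its current view. In a step of mode $\ssy$, an arbitrary subset of the robots does so. In mode $\asy$, each robot is either \emph{ready} or holds a view, and a step concerns a single robot. A ready robot \emph{looks}, that is, stores its current view. A robot that holds a view makes a move allowed by that view and becomes ready. Until then its move is \emph{pending}. Initially all robots are ready.

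We write $\Post_m(\phi,\conf)$ for the set of configurations reachable from $\conf$ in mode $m$. A step of mode $\sy$ is a step of mode $\ssy$. A step of mode $\ssy$ can be reproduced in mode $\asy$ by a run that begins and ends with all robots ready.

\subsection{Problems under study}

Fix $k$ and $m$. An instance consists of a protocol $\phi$, a QFP formula $\Ring(y)$, and a QFP formula $\Bad$ or $\Goal$ over the $k$ positions.
\begin{itemize}
\item $\SAFE_m(k)$ asks whether there are $n\models\Ring$ and a $(k,n)$-configuration $\conf\not\models\Bad$ such that some element of $\Post_m(\phi,\conf)$ satisfies $\Bad$.
\item $\REACH_m(k)$ asks whether there are $n\models\Ring$ and a $(k,n)$-configuration $\conf$ such that no element of $\Post_m(\phi,\conf)$ satisfies $\Goal$.
\end{itemize}
We use the objectives $\Coll:=\bigvee_{i<j}x_i=x_j$ and $\Gather:=\bigwedge_{i<j}x_i=x_j$.

\section{Undecidability results}

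\begin{theorem}\label{th:safe}
For every $k\geq3$, $\SAFE_\asy(k)$ is undecidable, even when $\Bad$ is $\Coll$ and $\Ring$ allows all sizes.
\end{theorem}

\begin{theorem}\label{th:reach}
For every $k\geq3$ and $m\in\{\sy,\ssy,\asy\}$, $\REACH_m(k)$ is undecidable. This holds even when $\Goal$ is fixed to $\Gather$, or to $\Coll$, and $\Ring$ has the form $y\geq n_0\wedge y\equiv1\pmod{k!}$.
\end{theorem}

Both proofs go through an automaton that walks on a square grid.

\begin{definition}
A \emph{walker} has a set of states $Q=[0,f]$, where $f$ is \emph{final}, and finitely many transitions $(q,g,\delta,q')$. Here $q\neq f$, the guard $g(i,j,r)$ is a Presburger formula, and $\delta\in\{(0,0),(\pm1,0),(0,\pm1)\}$.

For $r\geq1$, the graph $G_r$ has vertex set $[0,r-1]^2\times Q$. A transition gives an edge from $((i,j),q)$ to $((i,j)+\delta,q')$ whenever both are vertices and $g(i,j,r)$ holds. The \emph{lossy graph} $G_r^{\downarrow}$ has in addition an edge from $((i,j),q)$ to $((i,j),q')$ for all $q'<q$.
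\end{definition}

\subsection{Encoding a walker with robots}

Fix $k\geq3$ and a walker. Let $P\geq10\cdot k!$ be a constant, to be chosen below. On a ring of size $n$, put $r=\fl{n/(20P)}$ and $L=Pr$. The \emph{board} is $[0,L-1]^2$.

\paragraph{Frames.}
A configuration is a \emph{frame}, with its \emph{token} at the point $(u,v)$ of the board, if for some origin and orientation of the ring the robots are placed as follows:
\begin{itemize}
\item robots $O$, $X$ and $Y$ are at $0$, $u+1$ and $-2L-v$;
\item if $k\geq4$, a robot $Z$ is at $10L+\beta$ with $\beta\in\{0,1\}$, and the remaining robots are at $10L+2i$ for $1\leq i\leq k-4$.
\end{itemize}
A frame has no collision. Among the gaps between consecutive robots, $OY$ is the only one whose length is between $3L/2$ and $4L$. Moreover $O$ is the only end of this gap whose other gap is shorter than $3L/2$. This identifies $O$, $X$, $Y$ and the orientation, and it still does so after any three unit moves that cause no collision.

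We program the robots by marking points of the board with \emph{arrows}. An arrow $\dE$ or $\dW$ at the token tells $X$ to step away from $O$ or towards $O$, which moves the token east or west. An arrow $\dN$ or $\dS$ does the same for $Y$. A point carries at most one horizontal and one vertical arrow. A few points carry a special mark addressed to $O$ or $Z$. A robot that is not addressed by the mark stays idle. An unmarked point is \emph{blank}.

\paragraph{Drawing the graph.}
Add to $G_r$ an edge from each $((i,j),f)$ to $((i-1,j),f)$. For $i=0$ this edge leaves the grid to the west. Cut the board into $r^2$ cells of side $P$. In cell $(i,j)$, represent each vertex $((i,j),q)$ by a point, its \emph{site}. Draw the edges as \emph{wires}, that is, lattice paths in which each point carries the single arrow towards the next point. The wires that enter a site merge before reaching it. The wires that leave it start as one wire, which splits at binary \emph{forks}.

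The first part of the wire of an edge is \emph{owned} by its source, and the rest by its target. If the edge changes cell, the owner changes at the cell boundary. Thus two wires that cross have owners in the same cell, and we compare these owners by their states.

The drawing can be made uniform in $r$. The \emph{type} of a cell records the triples $(q,\delta,q')$ of the edges that start in it and of those that end in it. There are finitely many types, and the type is definable from $(i,j,r)$. Reserve for each triple with $\delta\neq(0,0)$ its own port on the sides of a cell, and fix one drawing for each type. By rotating a small neighbourhood of each crossing and bending the wires around it, we may assume that one wire runs from west to east there and the other from south to north. Likewise, each fork is entered from the west and left to the east and to the north.

Choose $P$ large enough for all these drawings, with a private $5\times5$ square around each fork and crossing. Everything is kept at distance at least $3$ from the sides of the cell, except for straight segments that lead to the ports, and the ports are at distance at least $3$ from the corners. In particular, only wires owned by final vertices have points with $u\leq1$.

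\paragraph{Gadgets.}
The private squares are filled with the following gadgets, in which the centre has local coordinates $(0,0)$.
\[
\setlength{\arraycolsep}{3.5pt}
\begin{array}{c@{\qquad}c@{\qquad}c}
\begin{array}{|ccccc|}\hline
\cdot&\dE&\dN&\cdot&\cdot\\
\cdot&\dN&\dW&\dS&\cdot\\
\dE&\dE&\dE\dN&\dS&\dE\\
\cdot&\cdot&\cdot&\dE&\dN\\
\cdot&\cdot&\cdot&\cdot&\cdot\\\hline
\end{array}
&
\begin{array}{|ccccc|}\hline
\dE&\dE&\dN&\dW&\cdot\\
\dN&\dW&\dE&*&\dS\\
\dE\dS&\dE&\dE\dN&\dN&\dE\\
\dN&\dE\dN&\dN&\dS&\dN\\
\cdot&\dE&\dN\dW&\dE&\dN\\\hline
\end{array}
&
\begin{array}{|ccccc|}\hline
\cdot&\dE&\dN&\cdot&\cdot\\
\cdot&\dN&\dE&\dS&\cdot\\
\dE&\dE\dN&D&\dE&\dE\\
\cdot&\cdot&\dN&\cdot&\cdot\\
\cdot&\cdot&\dN&\cdot&\cdot\\\hline
\end{array}
\\
\text{fork}&\text{crossing A}&\text{crossing B}
\end{array}
\]
To \emph{transpose} a gadget is to exchange the two coordinates, and with them $X$ and $Y$, $\dE$ and $\dN$, $\dW$ and $\dS$. We use four \emph{layouts}, which differ in their crossings. If two crossing wires have the same owner, either one may be called the lower.
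\begin{itemize}
\item The \emph{safety layout}, run in mode $\asy$, uses crossing A with $*$ blank.
\item The \emph{$\asy$-layout} uses crossing A, with $*\in\{\dE,\dN\}$ chosen to lead to the exit of the wire with the lower owner.
\item The \emph{$\sy$-layout} uses crossing B with $D=\dN\dW$. We apply it only when no vertex has two successors, so it has no forks.
\item The \emph{$\ssy$-layout} for $k=3$ uses crossing B, where $D$ tells $O$ to step towards $X$. This moves the token by $(-1,+1)$. The gadget is transposed if necessary, so that the wire through $D$ has the lower owner.

For $k\geq4$ the $\ssy$-layout uses a straight cross whose centre means $\dE$ if $\beta=0$ and $\dN$ if $\beta=1$. The point $(-1,0)$ means $\dE$ if $\beta=0$, and otherwise tells $Z$ to flip $\beta$. The point $(0,-1)$ means $\dN$ if $\beta=1$, and otherwise tells $Z$ to flip $\beta$.
\end{itemize}
In every layout the mark at $(u,v)$ is definable from $(u,v,n)$.

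In mode $\asy$, the \emph{options} of the token are the arrows at its point together with the pending nonzero moves of $X$ and $Y$. The token is \emph{settled} if all its options are arrows at its point. In the other modes it is always called settled. When we say that the token \emph{can be brought} somewhere, we mean by a run that begins and ends with all robots ready.

\begin{lemma}\label{lem:wires}
Consider a layout, run in its mode. In mode $\asy$, consider only runs in which no robot other than $X$ and $Y$ changes position.
\begin{enumerate}
\item The token can be brought along the wire of any edge, from one end to the other.
\item Suppose that the token starts settled, outside the gadgets, on a wire or site owned by $\alpha$. Then every wire that it visits outside the gadgets has an owner reachable from $\alpha$. Reachability is taken in $G_r$ for the safety and $\sy$-layouts, and in $G_r^\downarrow$ for the other two, together with the added edges between final vertices.
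\item Suppose that the layout is not the safety layout and that every non-final vertex has a successor. Then the token of item~2 never visits a blank point. Moreover, from every marked point the token can be brought to a site or off the west side of the board.
\end{enumerate}
\end{lemma}

\begin{proof}
In mode $\asy$, a horizontal step uses up the pending move of $X$. The options after it are therefore among the arrows of the new point and the \emph{vertical} options of the old point. Symmetrically, a vertical step carries over only horizontal options. Hence a settled token on a point with a single arrow can only follow that arrow, and it is settled on arrival. It remains to examine the gadgets.

\emph{Fork.} The only options other than the arrows are $\dN$ at $(1,0)$ and $\dE$ at $(0,1)$. Both lead to $(1,1)$, where the token is settled. So the token stays on marked points and leaves settled. It can be brought to either exit, and every marked point leads to an exit by single steps. This also covers mode $\ssy$.

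\emph{Crossing A.} Apart from $*$, this gadget equals its transpose. So assume that the token enters from the west. The following table bounds its options.
\[
\begin{array}{r|cccc}
 &u=-2&u=-1&u=0&u=1\\\hline
v=1& & &\dE& \\
v=0&\dE\dS&\dE\dS&\dE\dN\dS&\dN\dS\\
v=-1&\dE\dN&\dE\dN&\dE\dN&\dN\dS
\end{array}
\]
Indeed, each entry contains the arrows of its point, and the table is closed under the carry-over rule. The only steps that leave the nine listed points are $\dS$ from $(1,-1)$, $\dN$ from $(1,0)$ and $\dE$ from $(0,1)$. None of them carries over an option. After the first, single arrows lead to the east exit. The other two end on $*$, where the token either stops or is led to the exit of the lower wire.

To bring the token to the east exit, let $Y$ look at $(-2,0)$, let $X$ take three steps east, let $Y$ move, and then follow the arrows. For item~3, the marked points with $u,v\leq0$ lead to the centre and from there to $*$. All other marked points lead to $*$ or to an exit.

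\emph{Crossing B.} A token from the south passes through $(0,0)$ and $(-1,1)$ to the north exit, and only one robot is told to move at each step. A token from the west jumps from $(-1,0)$ to $(0,1)$ and goes on to the east exit. In mode $\ssy$ the jump may be executed in part. The token then lands on $(0,0)$ or $(-1,1)$, which belong to the lower wire.

\emph{Straight cross.} Only one robot is told to move at a time, and the bit $\beta$ keeps the token on its own wire.

In these last two gadgets too, every marked point leads to an exit. In all cases the token can stay on its own wire. It can change wires only in the $\ssy$- and $\asy$-layouts, and only to a wire whose owner lies in the same cell and is not higher. The three claims follow.
\end{proof}

\subsection{Safety}

\begin{proof}[Proof of Theorem~\ref{th:safe}]
It is undecidable whether a deterministic two-counter machine $M$ halts when started with empty counters~\cite{Minsky}. Regard $M$ as a walker whose coordinates are the counters and whose final state is the halting instruction. Let $\alpha_0$ be its initial vertex. Then $M$ halts if and only if, for some $r$, a final vertex of $G_r$ is reachable from $\alpha_0$.

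Take the safety layout, with two changes. First, erase the arrows of the column $u=0$. Thus $X$ is never told to step towards $O$ when the two are adjacent. Second, include in the drawing of cell $(0,0)$ a $3\times3$ \emph{start square}. Its centre carries $\dE$ and also tells $O$ to step towards $X$. Its point $(1,0)$ carries $\dN$. Its corner $(1,1)$ begins a wire owned by $\alpha_0$, which leaves the square at once and leads to the site of $\alpha_0$. Its other points are blank. No robot is told to move at a blank point, or in a configuration that is not a frame.

Suppose that $M$ halts, and take $n$ large enough. Start with the token at the centre of the start square, and let $O$ look. By Lemma~\ref{lem:wires}, $X$ and $Y$ can bring the token to a final site and then to the column $u=0$. Now $O$ makes its pending move and collides with $X$.

Suppose that $M$ does not halt, and that some run from a collision-free configuration has a collision. Cut the run at its first collision. The run starts in a frame, since otherwise nobody moves. Nonzero moves are decided only in frames, and only by $O$, $X$ and $Y$. By induction, each configuration is at most three unit moves away from the latest earlier frame, and the same three robots have these roles in all frames of the run. The collision is therefore between $O$ and $X$. Let $x$ denote their distance.

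While $O$ does not move, a step of $X$ decided from the current value of $x$ cannot make $x$ zero. So $O$ decides to move at some time. Consider its last such look. The token is then at the centre of the start square, and $X$ and $Y$ may have arbitrary pending moves. From then on $O$ changes position at most once.

We claim that $x\geq3$ until $O$ makes this move. The first step of the token takes it to the middle of a side of the start square, where all its options are perpendicular to that step. The second step takes it to a corner, where it is settled. It is then either stuck on a blank point or on the wire owned by $\alpha_0$. By Lemma~\ref{lem:wires} it visits no wire owned by a final vertex. Hence $u\geq2$, which proves the claim.

So $O$ makes its move, and $x\geq2$ just afterwards. The move that $X$ may have pending at that time leaves $x\geq1$. All later moves of $X$ are decided from the current value of $x$. Thus $x$ never becomes zero, a contradiction.
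\end{proof}

\subsection{Reachability}

For reachability we must control the behaviour from every configuration, including those that encode nothing.

\begin{lemma}\label{lem:reduction}
Fix $k\geq3$ and a mode $m$. Let a walker be given in which every non-final vertex has a successor, and exactly one if $m=\sy$. One can compute $P$ and a protocol such that the following holds in mode $m$, for all $n\equiv1\pmod{k!}$ with $r=\fl{n/(20P)}\geq1$.
\begin{enumerate}
\item If every vertex of $G_r$ can reach a final vertex, then every $(k,n)$-configuration can reach $\Gather$.
\item If some vertex cannot reach a final vertex, in $G_r$ when $m=\sy$ and in $G_r^\downarrow$ otherwise, then some $(k,n)$-configuration cannot reach $\Coll$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a frame whose token is on a marked point, the robots follow the $m$-layout. In all other configurations they follow a default rule, which uses an axis of symmetry as ring gathering algorithms do~\cite{KMP}.

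Let $U$ be the set of occupied positions. The order of a rotation that preserves $U$ divides both $n$ and $|U|\leq k$, so it is $1$. Hence at most one reflection preserves $U$.
\begin{itemize}
\item If there is such a reflection, it fixes exactly one position, because $n$ is odd. Every robot that is not on this position steps towards it along the shorter arc.
\item Otherwise, the $2|U|$ sequences of gaps of $U$, read from each occupied position in each direction, are pairwise distinct. Take the lexicographically least one. The robots on its starting position step in its direction.
\end{itemize}
For fixed $k$ this rule is definable, and it commutes with the symmetries. On rings with $n\not\equiv1\pmod{k!}$ we let nobody move.

Apply the default rule in synchronous rounds, which is possible in every mode. In the first case the reflection persists and the robots gather. In the second case each round decreases $|U|$, or keeps $|U|$ and decreases the least gap. So the robots reach either $\Gather$ or a frame with a marked token. Robots that share a position stay together in these rounds. Hence from a collision they meet no frame, and they reach $\Gather$.

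Now assume the hypothesis of item~1. By Lemma~\ref{lem:wires}, a token on a marked point can be brought off the west side of the board, directly or through a final site. Its last step makes $X$ collide with $O$, and the robots can then gather.

For item~2, start with the token on the site of the given vertex. By Lemma~\ref{lem:wires} it stays on marked points and never takes a wire owned by a final vertex. So the default rule is never used, and every reachable configuration is a frame.
\end{proof}

The walkers that we need are given by the next two lemmas, proved in Appendices~\ref{app:det} and~\ref{app:lossy}. The second one starts from a \emph{queue machine}. This is a deterministic finite control with a queue that initially holds one symbol. Each step removes the first symbol and appends one or two symbols. These are the clockwise Turing machines of~\cite{NW}, with the input written by the finite control. They simulate Turing machines, so their halting problem is undecidable.

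\begin{lemma}\label{lem:det}
From a two-counter machine $M$ one can compute a walker in which every non-final vertex has exactly one successor, with the following property. $M$ halts if and only if, for some $r\geq1$, some vertex of $G_r$ cannot reach a final vertex.
\end{lemma}

\begin{lemma}\label{lem:lossy}
From a queue machine $M$ one can compute $r_0\geq1$ and a walker in which every non-final vertex has a successor, such that:
\begin{enumerate}
\item if $M$ does not halt, then for all $r\geq r_0$ every vertex of $G_r$ can reach a final vertex;
\item if $M$ halts, then for some $r\geq r_0$ some vertex of $G_r^\downarrow$ cannot reach a final vertex.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:reach}]
If $m=\sy$, take the walker of Lemma~\ref{lem:det} and put $r_0=1$. Otherwise take the walker of Lemma~\ref{lem:lossy}. Apply Lemma~\ref{lem:reduction} and put $n_0=20Pr_0$. Since $20P\geq k!$, the sizes allowed by $\Ring$ give exactly the values $r\geq r_0$.

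If $M$ does not halt, every configuration on an allowed ring can reach $\Gather$, and hence $\Coll$. If $M$ halts, some configuration on an allowed ring can reach neither. For both goals, the instance of $\REACH_m(k)$ is positive if and only if $M$ halts.
\end{proof}

\section{Decidability results}

We now show that three is the least possible number of robots in both theorems. We identify $\zed_n$ with $[0,n-1]$. Reduction modulo a variable $n$ is not definable in general, so we first isolate two cases in which it does no harm.

\subsection{Computing modulo the size of the ring}

\begin{lemma}\label{lem:mod}
Let $n$ range over the positive integers.
\begin{enumerate}
\item If $\Lambda(n,d,d',w)$ is definable, where $d,d'\in[0,n-1]$ and $w\in\zed$, then so is the relation $\{(n,d,d',w\bmod n):\Lambda(n,d,d',w)\}$.
\item If a family $A_n\subseteq\zed_n$ is definable from $n$, then so is the family of generated subgroups $\langle A_n\rangle$.
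\end{enumerate}
\end{lemma}

\begin{proof}
In each case take a QFP definition, and let $\mu$ be a common multiple of its moduli.

(1) There is a constant $C$ such that, for $|w|>Cn$, the truth of each inequality involving $w$ depends only on the sign of $w$. A solution with $|w|>(C+\mu)n$ therefore remains a solution when $w$ is moved by $\mu n$ towards $0$. So we may require $|w|\leq(C+\mu)n$. In this range, reduction modulo $n$ is a finite disjunction.

(2) Include $0\leq w<n$ in the definition, and write its inequalities as $aw+bn+c\leq0$. Let $g=\gcd(A_n\cup\{n\})$, so that $\langle A_n\rangle$ consists of the multiples of $g$. Take $w\in A_n$. If $w+\mu\in A_n$, then $g$ divides $\mu$. Otherwise some inequality with $a\neq0$ changes its truth value between $w$ and $w+\mu$, so $|aw+bn|$ is bounded by a constant. If $aw+bn\neq0$, this constant bounds $g$. If $aw+bn=0$, then $n$ divides $aw$.

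If this last case occurs for every $w\in A_n$, then $n/g$ divides the product of the nonzero coefficients $|a|$. Hence there is a computable $C$ such that $g$ is always one of the candidates $j$ and $n/j$, where $j\leq C$ and $j$ divides $n$. For fixed $j$, divisibility of a number in $[0,n-1]$ by $j$ or by $n/j$ is definable. Finally, $w\in\langle A_n\rangle$ if and only if every candidate that divides all of $A_n$ divides $w$.
\end{proof}

The next lemma lets us keep a path away from the places where the protocol changes its behaviour.

\begin{lemma}\label{lem:reroute}
Consider a finite strongly connected graph in which each edge has an \emph{effect} in $[-2,2]$ and an integer \emph{weight}, both summed along paths. One can compute $B$ with the following property. For every $n\geq1$ and every path of effect $\Delta$, there is a path with the same ends, the same effect and the same weight modulo $n$, whose prefixes all have effects in $[\min(0,\Delta)-B,\max(0,\Delta)+B]$.
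\end{lemma}

\begin{proof}
Let $\nu$ be the number of vertices. If no cycle has negative effect, then every prefix and every suffix has effect at least $-2\nu$, and the given path works with $B=2\nu$. The case without positive cycles is symmetric.

Otherwise there is a closed walk $\kappa$ of effect $0$ through all vertices. To obtain it, repeat any closed walk through all vertices, and cancel its effect with copies of a cycle of the opposite sign.

Decompose the edges of the given path into a simple path between its ends and a family of simple cycles. Follow the simple path first. Then order the cycles greedily. Take a positive one if the effect accumulated so far is below $\Delta$, a negative one if it is above $\Delta$, and any one otherwise. Such a cycle exists, because the remaining effects add up to the difference. The accumulated effect stays within $2\nu$ of the interval between $0$ and $\Delta$.

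Run each cycle inside its own copy of $\kappa$, based at the last vertex of the path. Add further copies of $\kappa$ until their number is a multiple of $n$. The copies change neither the effect nor the weight modulo $n$, and $B=2\nu+2|\kappa|$ works.
\end{proof}

\subsection{Results}

\begin{theorem}\label{th:two}
Let $k\leq2$ and $m\in\{\sy,\ssy,\asy\}$. From a protocol $\phi$ one can compute a Presburger formula in $(n,\conf,\conf')$ that holds exactly when $\conf'\in\Post_m(\phi,\conf)$ on the ring of size $n$.
\end{theorem}

\begin{proof}
A single robot always has the view $\langle n\rangle$. It can reach every position if $\phi(n)$ holds, and it never moves otherwise. So let $k=2$.

\emph{A weighted graph.} The views depend only on $n$ and on $d=(\conf(2)-\conf(1))\bmod n$. In mode $\asy$, a stored view matters only through the set of moves that it allows. The internal states of the robots therefore range over a finite set $\Theta$, which is a singleton in the other modes.

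Let $K_n$ be the graph of steps on $\Theta\times[0,n-1]$. An edge has one of finitely many kinds $(\theta,\delta,w,\theta')$. It leads from $(\theta,d)$ to $(\theta',(d+\delta)\bmod n)$. Its effect is $\delta\in[-2,2]$, and its weight $w$ is the displacement of the first robot. Each kind is enabled by a QFP formula in $(d,n)$. It suffices to define the set $W(\alpha,\alpha')\subseteq\zed_n$ of weights of the paths from $\alpha$ to $\alpha'$ in $K_n$.

\emph{Profiles.} Let $\mu$ be a common multiple of the moduli of the enabling formulae. The \emph{profile} of $(d,n)$ consists of $n\bmod\mu$ and the truth values of their inequalities. The profile and $d\bmod\mu$ determine the enabled kinds. So each of the finitely many profiles gives a finite graph on $\Theta\times\zed_\mu$. Choose $B$ as in Lemma~\ref{lem:reroute} for all strongly connected components of all these graphs.

The \emph{thresholds} are $0$, $n-1$, and the rational values of $d$ at which an inequality involving $d$ becomes an equality. A vertex $(\theta,d)$ is \emph{critical} if $d$ is within $B+2$ of a threshold. The number of critical vertices is bounded by a computable constant $J$. List them in lexicographic order as $\alpha_1,\dots,\alpha_J$, repeating the last one if necessary. Each $\alpha_j$ is a definable function of $n$.

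\emph{Paths that avoid critical vertices.} Let $(\theta,d)$ and $(\theta',d')$ be non-critical, with no threshold between $d$ and $d'$. Consider the paths of effect $d'-d$ from $(\theta,d\bmod\mu)$ to $(\theta',d'\bmod\mu)$ that stay inside one component of the graph of their common profile. We call such a path a \emph{leap} from $(\theta,d)$ to $(\theta',d')$.

By Parikh's theorem~\cite{Parikh}, the vectors of edge counts of the paths between two vertices of a finite graph form an effectively definable set. Hence the existence of a leap of weight $w$ is definable. By Lemma~\ref{lem:reroute}, a leap can be rerouted, with the same weight modulo $n$, so that it stays within $B$ of the interval between $d$ and $d'$. It then meets no threshold, and so it gives a path of $K_n$.

Conversely, take a path of $K_n$ with no critical interior vertex. Its interior lies between two consecutive thresholds and passes through at most $\mu|\Theta|$ components. So the path is a concatenation of at most $2\mu|\Theta|+1$ leaps and single edges.

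Let $W_0(\alpha,\alpha')$ be the set of weights, modulo $n$, of all concatenations of at most this many leaps and edges from $\alpha$ to $\alpha'$, including the empty one. By Lemma~\ref{lem:mod}(1) it is definable. It is contained in $W(\alpha,\alpha')$, and it contains the weight of every path with no critical interior vertex.

\emph{All paths.} As in Kleene's construction of regular expressions, put
\[
W_j(\alpha,\alpha')=W_{j-1}(\alpha,\alpha')\ \cup\
\bigl(W_{j-1}(\alpha,\alpha_j)+\langle W_{j-1}(\alpha_j,\alpha_j)\rangle+W_{j-1}(\alpha_j,\alpha')\bigr),
\]
with sums taken in $\zed_n$. The set $W_{j-1}(\alpha_j,\alpha_j)$ depends on $n$ alone, so $W_j$ is definable by Lemma~\ref{lem:mod}(2). In a finite group, the subgroup generated by a set consists of the finite sums of its elements. By induction, $W_j\subseteq W$, and $W_j$ contains the weight of every path whose critical interior vertices are among $\alpha_1,\dots,\alpha_j$. Thus $W=W_J$.
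\end{proof}

\begin{corollary}\label{cor:two}
For $k\leq2$ and every mode $m$, the problems $\SAFE_m(k)$ and $\REACH_m(k)$ are decidable. Hence each of $\SAFE_\asy(k)$, $\REACH_\sy(k)$, $\REACH_\ssy(k)$ and $\REACH_\asy(k)$ is decidable if and only if $k\leq2$.
\end{corollary}

\begin{proof}
With the formula of Theorem~\ref{th:two}, each instance becomes a Presburger sentence. The second statement then follows from Theorems~\ref{th:safe} and~\ref{th:reach}.
\end{proof}

\section{Conclusion}

The four undecidable problems of~\cite{SSPT} all become undecidable at exactly three robots. Beyond two robots, a complete method for these problems must therefore restrict more than the size of the team.

Our three-robot protocols use congruences, and they sometimes tell two robots to move at once. We do not settle the three-robot case for protocols without congruences. Nor do we settle three-robot reachability for the uniquely-sequentializable protocols of~\cite{SSPT}, in which at most one robot is told to move in any configuration. For two robots, we have not determined the complexity of the problems.

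\begin{thebibliography}{99}\small
\bibitem{AMRZ} B.~Aminof, A.~Murano, S.~Rubin, F.~Zuleger. Verification of asynchronous mobile-robots in partially-known environments. \emph{PRIMA}, 2015.
\bibitem{Berard} B.~B\'erard, P.~Lafourcade, L.~Millet, M.~Potop-Butucaru, Y.~Thierry-Mieg, S.~Tixeuil. Formal verification of mobile robot protocols. \emph{Distributed Computing} 29(6), 2016.
\bibitem{BCN} V.~Blondel, J.~Cassaigne, C.~Nichitiu. On the presence of periodic configurations in Turing machines and in counter machines. \emph{Theoretical Computer Science} 289(1), 2002.
\bibitem{DFSV} G.~A.~Di~Luna, P.~Flocchini, N.~Santoro, G.~Viglietta. TuringMobile: a Turing machine of oblivious mobile robots with limited visibility and its applications. arXiv:1709.08800.
\bibitem{FSVY} P.~Flocchini, N.~Santoro, G.~Viglietta, M.~Yamashita. Universal systems of oblivious mobile robots. arXiv:1602.04881.
\bibitem{HS} P.~Hieronymi, C.~Schulz. A strong version of Cobham's theorem. \emph{STOC}, 2022. arXiv:2110.11858.
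\bibitem{KMP} R.~Klasing, E.~Markou, A.~Pelc. Gathering asynchronous oblivious mobile robots in a ring. \emph{Theoretical Computer Science} 390(1), 2008.
\bibitem{LMOPW} A.~Lechner, R.~Mayr, J.~Ouaknine, A.~Pouly, J.~Worrell. Model checking flat Freeze LTL on one-counter automata. arXiv:1606.02643.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{NW} T.~Neary, D.~Woods. Four small universal Turing machines. \emph{Fundamenta Informaticae} 91(1), 2009.
\bibitem{Parikh} R.~Parikh. On context-free languages. \emph{Journal of the ACM} 13(4), 1966.
\bibitem{SS} R.~Salem, D.~C.~Spencer. On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences} 28, 1942.
\bibitem{SSPT} A.~Sangnier, N.~Sznajder, M.~Potop-Butucaru, S.~Tixeuil. Parameterized verification of algorithms for oblivious robots on a ring. arXiv:1706.05193; \emph{FMCAD}, 2017; journal version in \emph{Formal Methods in System Design}, 2020.
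\bibitem{SY} I.~Suzuki, M.~Yamashita. Distributed anonymous mobile robots: formation of geometric patterns. \emph{SIAM Journal on Computing} 28(4), 1999.
\bibitem{Vil} R.~Villemaire. The theory of $\langle\mathbb N,+,V_k,V_l\rangle$ is undecidable. \emph{Theoretical Computer Science} 106, 1992.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

The lemma is a form of the result of~\cite{BCN}. We include a short proof.

Build a three-counter machine $M'$ that runs $M$ and increments its third counter after each step. When $M$ halts, $M'$ empties its three counters one after the other and jumps to the initial instruction. If $M$ halts, then $M'$ has a cycle of configurations.

Conversely, a cycle of $M'$ cannot stay in the simulation, where the third counter grows. Nor can it stay in the emptying loops. So it contains the jump. Between two passages through the jump the counters are all emptied, so the cycle contains the initial configuration. Since it returns to the jump from there, $M$ halts.

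Now apply Minsky's simulation by two counters~\cite{Minsky}. The first counter holds $2^{c_1}3^{c_2}5^{c_3}z$, where $z$ is coprime to $30$. Each instruction becomes a subroutine that multiplies by a prime, or divides by it if possible. A subroutine consists of two loops. The first decrements the first counter until it is zero, and the second does the same for the second counter. Hence from \emph{any} configuration the resulting machine $M''$ reaches the entry of a subroutine with its second counter empty.

At an entry, let $M''$ go to the final state if its first counter is zero. Every positive integer has the form above, so each cycle of $M''$ projects to a cycle of $M'$. Each cycle of $M'$ lifts to one of $M''$ by taking $z=1$.

Regard $M''$ as a walker that goes to the final state whenever an increment would leave the grid. Every non-final vertex has exactly one successor. So some vertex of $G_r$ fails to reach a final vertex if and only if $G_r$ has a cycle. This happens for some $r$ if and only if $M$ halts. \qed

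\section{Proof of Lemma~\ref{lem:lossy}}\label{app:lossy}

A computation is written in the base-$b$ digits of a number $H$. A symbol appended to the queue at position $a$ is read back near a much higher position $t(a)$. To compare the two positions, the walker builds a number $x_a$ that is simple in another base $c$, and whose base-$b$ digits extend from position $a$ to position $t(a)$. It then reads $H+x_a$ and inspects the two ends of the altered zone.

\subsection{Computations as words}

Let $M$ have state set $K$, initial state $\kappa_0$, halting state $\kappa_h$, alphabet $\Gamma$ and initial symbol $\gamma_0$. Write $T(\kappa,\gamma)=(\kappa',\omega)$ if $M$, reading $\gamma$ in state $\kappa$, enters $\kappa'$ and appends $\omega$. Put $T(\kappa,\gamma)=(\kappa,\varepsilon)$ if $\gamma=\varepsilon$ or $\kappa=\kappa_h$.

A \emph{letter} is a triple $\sigma=(j,\kappa,\gamma)$ in $\Sigma=[0,3]\times K\times(\Gamma\cup\{\varepsilon\})$. Its components are its \emph{phase}, \emph{state} and \emph{symbol}. Let $T(\kappa,\gamma)=(\kappa',\omega)$. We define $\out(\sigma)$ as the $(j+1)$th symbol of $\omega$, or $\varepsilon$ if there is none. The \emph{legal successors} of $\sigma$ are $(\min(j+1,3),\kappa,\gamma)$ and, if $j=3$, all letters $(0,\kappa',\gamma')$. A letter \emph{answers} $\sigma$ if its phase is $0$ or $1$ and its symbol is $\out(\sigma)$.

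A word $w_0w_1\cdots$ is \emph{well formed} if $w_0=(0,\kappa_0,\gamma_0)$ and each further letter is a legal successor of the previous one. The positions $0=\pi_0<\pi_1<\cdots$ of phase $0$ cut it into \emph{blocks}, numbered from $0$. We have $\pi_{j+1}\geq\pi_j+4$, and the state and symbol are constant on a block. Put $o_0=\gamma_0$ and $o_{a+1}=\out(w_a)$. Call block $j$ \emph{faithful} if its symbol is $o_j$. Block $0$ is always faithful.

Let $C_j$ be the pair formed by the state of block $j$ and the word $o_jo_{j+1}\cdots o_{\pi_j}\in\Gamma^*$. Then $C_0$ is the initial configuration of $M$. The word of $C_{j+1}$ is obtained from that of $C_j$ by removing $o_j$ and appending the outputs of the letters of block $j$. This gives the following property.
\begin{quote}
(S) If block $j$ is faithful and block $j+1$ exists, then $C_{j+1}=C_j$ when $o_j=\varepsilon$ or $C_j$ is halting, as far as the state is concerned in the halting case. Otherwise $C_{j+1}$ is the successor of $C_j$ in $M$.
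\end{quote}

\subsection{Words as numbers}

Put $b=2^{3|\Sigma|+3}$. The base-$b$ digits $2^i$ with $2\leq i\leq3|\Sigma|+1$ are called \emph{clean}. They are multiples of $4$ and are at most $b/4$. Assign three of them to each letter, so that each clean digit stands for exactly one letter. Digits are numbered from $0$, starting with the least significant one. Put
\[
e=b^3+1,\qquad c=be,\qquad x_a=ec^a=b^ae^{a+1},\qquad t(a)=\fl{\log_bx_a}.
\]
Then $t(0)=3$, and $t(a+1)-t(a)\in\{4,5\}$ because $b^4<c<b^5$.

For $h\geq c^3$, let $R=\fl{h/c}$, let $N\geq2$ be the integer with $R\leq c^N<cR$, and let $H=h+c^N$. We say that $h$ is \emph{valid} if the following conditions hold.
\begin{enumerate}
\item[(V1)] $2c^N\leq cR$.
\item[(V2)] The digits of $H$ are clean and spell a well formed word $w_0\cdots w_{\ell-1}$. Moreover, $w_i$ has state $\kappa_h$ whenever $\fl{H/b^i}<c^3$.
\item[(V3)] For all $a<N$ and $\lambda\in\{1,2\}$, if $H+\lambda x_a$ has a digit just above its highest unclean digit, then the letter of that digit answers $w_a$.
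\end{enumerate}

Suppose that $H$ has $\ell$ digits, all clean. For $a<N$ we have $x_a\leq c^N/b<H/b$, so $t(a)\leq\ell-2$. For $a\leq N-2$ it follows that $t(a)\leq\ell-3$. Since $e\equiv1\pmod b$ and $x_a<b^{t(a)+1}$, we obtain the following description for $a<N$ and $\lambda\in\{1,2\}$.
\begin{quote}
(D) Adding $\lambda x_a$ to $H$ changes no digit below position $a$ or above position $t(a)+1$. It adds $\lambda$ to digit $a$, which becomes unclean. It adds a carry of $0$, $1$ or $2$ to digit $t(a)+1$, which stays clean only if the carry is $0$.
\end{quote}

\begin{lemma}\label{lem:valid}
A valid number exists if and only if $M$ halts.
\end{lemma}

\begin{proof}
Let $h$ be valid, and fix $a\leq N-2$. Let $i$ be least such that $H+x_a$ and $H+2x_a$ both have only clean digits from position $i$ on. By (D), $a<i\leq t(a)+2\leq\ell-1$.

We use the carry-free argument of Salem and Spencer~\cite{SS}. For $\lambda\in\{0,1,2\}$ let $A_\lambda=\fl{(H+\lambda x_a)/b^i}$. These numbers are multiples of $4$ and satisfy $|A_0+A_2-2A_1|<2$. Hence $A_0+A_2=2A_1$. Their digits are at most $b/4$, so this equation holds digit by digit. Three powers of two in arithmetic progression are equal. Thus $A_0=A_1=A_2$, which gives $x_a<b^i$ and so $i\geq t(a)+1$.

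One of $H+x_a$ and $H+2x_a$ has its highest unclean digit at position $i-1$, and its digit $i$ is that of $H$. By (V3), $w_i$ answers $w_a$. So $i$ lies in a block with symbol $o_{a+1}$ that starts in $[t(a),t(a)+2]$.

For $a=0$ this start lies in $[3,5]$, so the block is block $1$. For consecutive values of $a$, the starts differ by at least $2$ and at most $7$. Since $\pi_{j+2}\geq\pi_j+8$, the blocks are consecutive. Hence the block found for $a$ is block $a+1$, and blocks $0,\dots,N-1$ are faithful.

For $a=N-2$ we have $b^i>x_{N-2}=c^{N-1}/b$. Also $H<c(R+1)+c^N\leq2c^{N+1}$. So $H/b^i<2bc^2<c^3$, and block $N-1$ has state $\kappa_h$ by (V2). By (S), $M$ halts.

Conversely, suppose that $M$ halts. Build the infinite well formed word in which $\pi_{a+1}=t(a)+1$ and all blocks are faithful. This is a correct recursive definition, because $a<\pi_{a+1}$. The queue of $M$ is never empty, so until $M$ halts there is always a further block with a symbol other than $\varepsilon$. By (S), all letters from some point on have state $\kappa_h$.

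Choose digits for these letters in increasing order of position. The choice is arbitrary except at the positions $t=t(a)$. There, let $H_t$ be the number formed by the $t$ digits already chosen, and put $e_\lambda=\fl{(H_t+\lambda x_a)/b^t}\geq1$ for $\lambda\in\{1,2\}$. A positive integer is a difference of two powers of two in at most one way. So among the three digits of $w_t$ we can choose $d$ such that neither $d+e_1$ nor $d+e_2$ is a power of two.

The numbers $H_\ell$ formed by the first $\ell$ digits satisfy $4H_\ell\leq H_{\ell+1}\leq b^2H_\ell$. If $c^N\leq H_\ell<3c^N$, then $3c^N\leq H_{\ell+1}<c^{N+1}$. Hence there are arbitrarily large $\ell$ and $N$ with $3c^N\leq H_\ell<c^{N+1}$. For such a pair put $h=H_\ell-c^N$. Then $2c^{N-1}\leq R<c^N$. So $N$ is the exponent associated with $h$, we have $H=H_\ell$, and (V1) holds. The last clause of (V2) concerns at most the top $15$ digits, so (V2) holds if $\ell$ is large.

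For (V3), let $a<N$ and $t=t(a)$. If $d+e_\lambda<b$, then digit $t$ of $H+\lambda x_a$ is unclean. Otherwise there is a nonzero carry, and digit $t+1$ is unclean. By (D), the digit just above the highest unclean one, if it exists, is digit $t+1$ or $t+2$ of $H$. Its letter has phase $0$ or $1$ and lies in block $a+1$, so it answers $w_a$.
\end{proof}

\subsection{Testing validity with a walker}

\paragraph{Spirals.}
The \emph{spiral of base $g$} has one lattice path, called \emph{track $y$}, for each $y\geq1$. Track $y$ begins with \emph{column $y$}, which goes north from $(y,1-\fl{y/g})$ to $(y,y)$. It then goes west to $(-y,y)$, south to $(-y,-y)$, and east to $(gy+g-1,-y)$.

The tracks are pairwise disjoint. The only case that needs checking is a point $(z,-y)$ with $z,y\geq1$. It lies on column $z$ exactly when $y<\fl{z/g}$, and on the last segment of track $y$ exactly when $y\geq\fl{z/g}$. For each digit $d<g$, the first point of track $gy+d$ is just north of a point of track $y$. So walking outwards appends digits, and walking inwards removes them.

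\paragraph{Devices.}
Let $h\geq c^3$ and $R=\fl{h/c}$. A \emph{device} has two parts.
\begin{itemize}
\item The \emph{writer} consists of the tracks $y<R$ of the spiral of base $c$, together with the columns $y$ for $R\leq y<cR$, extended north to height $h$.
\item The \emph{reader} is taken from the image of the spiral of base $b$ under $(u,v)\mapsto(u-h,3h-v)$. It consists of the tracks $z\leq h$, together with the columns $z=h+y$ for $R\leq y<cR$, extended south to height $h+1$.
\end{itemize}
The writer lies at heights at most $h$, and the reader lies above it. Column $y\geq R$ of the writer continues as column $h+y$ of the reader. Since $h+y<2h$, the reader contains track $\fl{(h+y)/b}$.

A device fits in a square whose side is a constant multiple of $h$. Choose a constant $A$ such that $|\Sigma|+1$ disjoint devices fit side by side in $[0,Ah-1]^2$. On the grid of size $r$ we take $h=\fl{r/A}$, and we put $r_0=Ac^3$. There is one \emph{format device}, and one device for each $\sigma\in\Sigma$. The device, the part and the track that contain a point, and the direction of the track there, are definable from the point and $r$.

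\paragraph{Transitions.}
The states are $0,\dots,7$, with $f=7$. Every non-final state may switch to state $0$ anywhere. State $0$ moves freely on the grid. At the first point of track $1$ of a writer, it may switch to state $1$ in the format device, and to state $2$ in the other devices.

States $1$ and $2$ walk forwards along the tracks of a writer. From track $y$ they may step onto track $cy$ and keep their state. State $2$ may also step onto track $cy+e$ or $cy+2e$, and then becomes state $1$. On passing from the writer to the reader, the state becomes $3$.

States $3$ to $6$ walk backwards along the tracks of a reader. At the first point of track $z$, the walker processes the digit $z\bmod b$. If $z\geq b$, it steps onto track $\fl{z/b}$ in the same transition.

In the format device, processing a digit leaves the state $3$ unchanged. The walker may go to $f$ in this device from the following places:
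\begin{itemize}
\item in state $1$, from a column $y\geq R$ of the writer with $2y>cR$;
\item in state $3$, from a column $z>h$ of the reader such that $z\bmod b$ is not a digit of $(0,\kappa_0,\gamma_0)$;
\item in state $3$, from a track $z$ of the reader if $z\bmod b$ is unclean, or if $z\geq b$ and the two lowest digits of $z$ do not spell a letter and a legal successor, or if $z<c^3$ and the letter of $z\bmod b$ does not have state $\kappa_h$.
\end{itemize}
The only column $y\geq R$ that the walker can reach in this writer is $c^N$, and it then reads $H$. So the format device leads to $f$ if and only if (V1) or (V2) fails.

In the device of $\sigma$, a digit updates the state as follows.
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
digit & 3 & 4 & 5 & 6\\
\hline
$d+1$ or $d+2$, where $d$ is a digit of $\sigma$ & 5 & 5 & 5 & 5\\
any other unclean digit & blocked & 5 & 5 & 5\\
clean, and its letter answers $\sigma$ & 3 & 4 & 4 & 6\\
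clean, and its letter does not answer $\sigma$ & 3 & 4 & 6 & 6\\
\hline
\end{tabular}
\end{center}
For the last digit, that is, when $z<b$, there is a transition to $f$ if the table gives $6$, and no processing transition otherwise.

\paragraph{Correctness.}
Assume (V1) and (V2). The tracks that the walker can reach in the writer of $\sigma$ have the form $c^j$, or $c^j+\lambda x_a$ with $a<j$ and $\lambda\in\{1,2\}$. These numbers are at least $c^j$ and less than $2c^j$. Since $2c^{N-1}\leq R\leq c^N$, the walker passes to the reader exactly when $j=N$. So the numbers that it can read are $H$ and all $H+\lambda x_a$ with $a<N$.

On $H$ it stays in state $3$. On $H+\lambda x_a$, by (D), it gets past the lowest unclean digit exactly when $\sigma=w_a$. It then ends in state $6$ exactly when there is a digit just above the highest unclean one and the letter of this digit does not answer $\sigma$. So some device leads to $f$ if and only if (V3) fails. Altogether, for $r\geq r_0$, a final vertex of $G_r$ is reachable from state $0$ if and only if $h$ is not valid.

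The same equivalence holds in $G_r^\downarrow$. To see this, take a lossy path from state $0$ to its first final vertex, and consider its part after the last visit to state $0$. A loss from $2$ to $1$ in a writer gives no new track. After a loss to $1$ or $2$ in a reader, the walker cannot go on without returning to state $0$, so no such loss occurs. The remaining losses are among the states $3$ to $6$, in the device of some $\sigma$. Every row of the table is non-decreasing, if ``blocked'' is counted as least. By induction on the digits, the run without losses on the same number is never blocked, and its state is always at least that of the lossy run. So it reaches $f$ too.

If $M$ does not halt, then no $h$ is valid, by Lemma~\ref{lem:valid}. For $r\geq r_0$, every non-final vertex can switch to state $0$ and then reach a final vertex of $G_r$. If $M$ halts, take a valid $h$ and put $r=Ah$. No vertex with state $0$ can then reach a final vertex of $G_r^\downarrow$. This proves Lemma~\ref{lem:lossy}. \qed

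\end{document}
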